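# Limits of perfect disturbance rejection for uncertain input-delayed discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-series observer-predictors cancel matched polynomial disturbances in an exactly known input-delayed plant. This paper studies how much of this property any causal controller can retain when a robustly stabilizable plant has norm-bounded, arbitrarily time-varying uncertainty. Polynomials of each given degree can be rejected if and only if the uncertainty cannot hide a nonzero constant disturbance from the output. Under a condition on unit-circle zeros, which is automatic when the state is measured, this means $\nu=0$, where $\nu$ is the largest nullity of the steady-state matrix over the uncertainty set. Under the same condition, for $\nu\ge1$ and no disturbance feedthrough, an integrator that moves along a Peano curve still rejects constant disturbances and places the output in $l_\nu$. Except at finitely many uncertainty levels, no controller guarantees $l_p$ with $p<\nu$. At the same levels, with measured state and bounded disturbances whose $(r+1)$-th difference is at most $\delta$, the optimal root-mean-square error has order $\delta^{1/((r+1)\max\{2,\nu\})}$, up to a logarithmic factor when $\nu=2$.

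*Key words:* Time delays; Unknown disturbances; Robust regulation; Fundamental limitations; Space-filling curves.

## 1 Introduction

An input delay is usually compensated by feeding back a prediction of the state (Smith, 1957; Artstein, 1982). An unknown disturbance spoils the prediction, and several schemes recover part of the lost accuracy (Léchappé et al., 2015; Castillo & García, 2021; Wu & Wang, 2021). Lima et al. (2021) estimate the first $r$ differences of the disturbance and extrapolate them with Newton's series. For the nominal plant, their controller cancels polynomials of degree at most $r$ (their Proposition 9). It also gives an ultimate bound proportional to $\delta=\sup_k\|\Delta^{r+1}w(k)\|$. They then add time-varying uncertainty and maximize its tolerated size through sufficient matrix inequalities. This raises the question of how much uncertainty perfect rejection can survive under any controller, and of what remains possible afterwards.

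For time-invariant plants, rejection rests on an internal model and a rank condition (Davison, 1976; Francis & Wonham, 1976). Linear designs for norm-bounded uncertainty go back to Abedor et al. (1995). Linear integral control fails when the determinant of the steady-state gain can change sign (Morari, 1985). Adaptive and switching controllers remove the need to know that sign, provided that the plant is fixed (Nussbaum, 1983; Mårtensson, 1985; Miller & Davison, 1989; Logemann & Townley, 1997). Scheinker & Krstić (2013) obtain practical stability under a time-varying but persistently exciting control direction. Ho et al. (2021) bound the number of violations of a specification by packing numbers of a compact parameter set. Recent regulation results treat polynomial signals (Cichella & Marconi, 2026) and time-varying plants (Zha & Zhang, 2026) whose unknown parameters are constant.

In this work the uncertainty may change at every sample, and the steady-state gain may vanish or reverse at any time. For robustly stabilizable plants, the contributions are:

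i) a necessary and sufficient condition for rejecting polynomial disturbances, which depends neither on the degree $r\ge1$ nor on the delay (Theorem 7);

ii) without disturbance feedthrough, a controller that rejects constant disturbances from the output even when this condition fails. Its summability exponent is optimal under a condition on zeros, except at finitely many uncertainty levels (Theorems 8 and 9);

iii) for measured state and the same levels, matching bounds on how often a bounded, slowly varying disturbance can force a given error (Theorem 10).

Searching along a dense curve is the idea of Mårtensson (1985), and Hölder space-filling curves are used in global optimization (Strongin & Sergeyev, 2000). The new point here is that the Hölder estimate prevents the search from passing the true disturbance. The rescaled tests of Section 3 resemble zooming (Brockett & Liberzon, 2000), and the lower bounds count volumes, as in data-rate theory (Nair et al., 2007).

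**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $[a,b]$ is an integer interval when it refers to time, and $\Delta f(k)=f(k+1)-f(k)$. We write $\|f\|_{l_p}=(\sum_k\|f(k)\|^p)^{1/p}$ and
$$|f|_{k,\rho}=\max_{0\le j\le k}\rho^{k-j}\|f(j)\|.$$
The letter $c$ denotes positive constants that may depend on the plant, the delay and $r$, and may change from line to line.

## 2 Problem formulation

### 2.1 General view

Consider the plant of Lima et al. (2021),
$$
\begin{aligned}
x(k+1)&=A_{\Omega(k)}x(k)+B_{\Omega(k)}\big(u(k-d)+w(k)\big),\\
y(k)&=Cx(k)+D_ww(k),
\end{aligned}\tag{1}
$$
with $u(k),w(k)\in\mathbb R^q$, a known delay $d\ge0$, and $u(k)=0$ for $k<0$. The uncertainty is
$$(A_\Omega,B_\Omega)=(A,B)+\lambda E\Omega(F_A,F_B),\qquad\lambda>0,$$
and a sequence $\Omega(k)$ is *admissible* if $\|\Omega(k)\|\le1$ for all $k$. A *controller* is any sequence of maps $(y(0),\dots,y(k))\mapsto u(k)$. Define
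$$
\mathcal R(\Omega)=\begin{bmatrix}A_\Omega-I&B_\Omega\\C&D_w\end{bmatrix},\qquad
\nu=\max_{\|\Omega\|\le1}\dim\ker\mathcal R(\Omega),\qquad
\nu_0=\max_{\|\Omega\|<1}\dim\ker\mathcal R(\Omega).
$$
As a function of $\lambda$, the integer $\nu$ is bounded and nondecreasing, and $\nu_0$ is its left limit. Hence $\nu_0=\nu$ for all but finitely many $\lambda$.

The next two assumptions hold throughout. The first is that of Lima et al. (2021).

**Assumption 1.** The pair $(A,C)$ is observable and $\mathcal R(0)$ has full column rank.

**Assumption 2.** There are a controller, possibly nonlinear, and constants $M\ge1$, $\rho\in(0,1)$ such that
$$\|x(k)\|+\|u(k-d)\|\le M\max\{\rho^k\|x(0)\|,\ |w|_{k,\rho}\}\tag{2}$$
for all $k$, all $x(0)$, all $w$ and all admissible $\Omega$.

The third assumption is used only where stated.

**Assumption 3.** If $|\zeta|=1$ and the complex pair $(x,\xi)\ne0$ satisfies $\zeta x=Ax+E\xi$ and $Cx=0$, then $\lambda\|F_Ax\|<\|\xi\|$.

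It holds if $C=I$, or if no such pairs exist. It also holds if some linear time-invariant controller stabilizes the nominal plant and makes the $H_\infty$ norm of the uncertainty channel less than $1/\lambda$. Indeed, each such pair is then a sinusoidal closed-loop solution with $u=0$.

### 2.2 Hidden disturbances

Call $v\in\mathbb R^q$ *hidden* if some admissible $\Omega$ and some sequence $x$ satisfy
$$x(k+1)=A_{\Omega(k)}x(k)+B_{\Omega(k)}v,\qquad Cx(k)+D_wv=0,\qquad k\ge0.\tag{3}$$
The hidden vectors form a cone $\mathcal H$, which does not depend on $d$.

**Lemma 4.** *Under Assumption 3, some subspace $V\subset\mathbb R^q$ of codimension $\nu$ satisfies $V\cap\mathcal H=\{0\}$. Moreover, $\mathcal H=\{0\}$ if and only if $\nu=0$.*

**Proof.** Consider the linear space and the quadratic form
$$
\begin{aligned}
\mathcal N&=\{(x,v,\xi):x=Ax+Bv+E\xi,\ Cx+D_wv=0\},\\
Q(x,v,\xi)&=\lambda^2\|F_Ax+F_Bv\|^2-\|\xi\|^2 .
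\end{aligned}
$$
On a subspace of $\mathcal N$ where $Q\ge0$, we have $\xi=\lambda\Omega(F_Ax+F_Bv)$ for a single contraction $\Omega$. That subspace therefore embeds in $\ker\mathcal R(\Omega)$. Conversely, each such kernel lifts to a subspace where $Q\ge0$. So $\nu$ is the number of nonnegative eigenvalues of $Q$ on $\mathcal N$.

Let $\pi:\mathcal N\to\mathbb R^q$ select the component $v$. By Assumption 3 with $\zeta=1$, $Q$ is negative definite on $\ker\pi$. Extend $\ker\pi$ to a maximal negative definite subspace $\mathcal N_-$, which has codimension $\nu$ in $\mathcal N$. Let $V$ be the sum of $\pi(\mathcal N_-)$ and a complement of $\pi(\mathcal N)$. Then $V$ has codimension $\nu$ and $\pi^{-1}(V)=\mathcal N_-$. It remains to show that every hidden $v$ has a lift in $\mathcal N$ with $Q\ge0$.

Take $x,\Omega$ as in (3) and put $\xi=\lambda\Omega(F_Ax+F_Bv)$. By (2), the stabilizing controller answers the zero output with the zero input. Thus (3) is a closed-loop solution, and it is bounded. Along a subsequence of horizons $K$, the averages of $(x,\xi)$ over $[0,K-1]$ converge to some $(\bar x,\bar\xi)$, and $(\bar x,v,\bar\xi)\in\mathcal N$. The deviations from these limits satisfy $\tilde x(k+1)=A\tilde x(k)+E\tilde\xi(k)$ and $C\tilde x(k)=0$.

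Assumption 3 and compactness give, for $|\zeta|=1$ and all complex vectors $X,\Xi$,
$$\lambda^2\|F_AX\|^2-\|\Xi\|^2\le c\big(\|\zeta X-AX-E\Xi\|^2+\|CX\|^2\big).$$
Apply this to the Fourier transforms of $\tilde x,\tilde\xi$ truncated to $[0,K-1]$. Only the bounded terms $\tilde x(0)$ and $\tilde x(K)$ remain on the right. By Parseval's identity, $\sum_{k<K}Q(\tilde x(k),0,\tilde\xi(k))$ is bounded above. Now average $Q(x(k),v,\xi(k))\ge0$ along the subsequence. The cross terms vanish in the limit, so $Q(\bar x,v,\bar\xi)\ge0$.

Finally, if $\nu\ge1$, take a nonzero $(x,v)\in\ker\mathcal R(\Omega)$. Then $v$ is hidden, and $v\ne0$ because $Q$ is negative definite on $\ker\pi$. ∎

## 3 Prediction scheme

The size of the output reveals the size of a disturbance that is not hidden, even when it does not reveal its direction. We find the direction by trial, and extrapolate the results with Newton's series on a slow clock. Fix $r\ge0$ and a subspace $V$ with $V\cap\mathcal H=\{0\}$.

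### 3.1 Detection on a finite window

**Lemma 5.** *There are $N$ and $c_0$ such that every solution of (1) on $[k_0,k_0+N]$ and every $v\in V$ satisfy*
$$\|v\|\le\frac{\|x(k_0)\|}{2M}+c_0\max_{k\in[k_0,k_0+N]}\big(\|y(k)\|+\|u(k-d)\|+\|w(k)-v\|\big).$$

**Proof.** Otherwise there is a counterexample with $c_0=N$ for each $N$. Shift it to $k_0=0$ and scale it to $\|v\|=1$. Then $\|x(0)\|<2M$ and the maximum is below $1/N$. A diagonal subsequence of $x(0)$, $v$ and $\Omega(k)$ converges to a solution of (3) with a unit vector $v\in V$, a contradiction. ∎

### 3.2 Newton extrapolation of tested values

We apply
$$u(k)=u^0(k)-\hat w(k+d),$$
where $u^0$ is the response of the controller of Assumption 2 to $y^0=y-D_w\hat w$, and $\hat w=0$ on $[0,d-1]$. Then $(x,u^0,y^0)$ is a closed-loop solution driven by the disturbance $e=w-\hat w$.

Split time into blocks $[mT,(m+1)T-1]$. Block $m$ produces an estimate $a(m)\in V$ of the disturbance at time $mT$, with $a(m)=0$ for $m<0$. During this block we use the polynomial that interpolates the previous $r+1$ estimates,
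$$P_m(k)=\sum_{i=0}^r\binom{k/T-m+r+1}{i}\Delta^ia(m-r-1).$$

Let $\varepsilon\in(0,1)$ and let $\mathcal G$ be a finite $\varepsilon$-net in the unit ball of $V$. Choose $N'\ge d$ with $\rho^{N'}\le\varepsilon$, and put
$$L=\max\{1+2c_0,\ M(1+\|C\|)+\|D_w\|\}.$$
A *test* of $g\in V$ applies $\hat w=P_m+g$ for $N'+N+1$ samples. Its *score* $S(g)$ is the maximum of $\|y^0(k)\|+\|u^0(k-d)\|$ over the last $N+1$ of these samples. Outside tests, $\hat w=P_m$. Each block proceeds as follows.

- Step 1: Test $g=0$, call the score $S_0$, and wait $d$ samples.
- Step 2: Test each $g\in LS_0\,\mathcal G$, and let $g_*$ have the smallest score.
- Step 3: Set $a(m)=P_m(mT)+g_*$.

These steps take a fixed number $\tau$ of samples. Choose $T\ge\max\{\tau/\varepsilon,\ \tau+N'\}$. Then $\hat w(k+d)$ depends only on outputs before time $k$.

**Proposition 6.** *For sufficiently small $\varepsilon$, there are $M_1\ge1$ and $\rho_1\in(0,1)$ with the following property. For every admissible $\Omega$, every $x(0)$ and every $w=w_1+w_2$ with $w_1(k)\in V$,*
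$$\|x(k)\|+\|u(k-d)+w_1(k)\|\le M_1\max\{\rho_1^kX_0,\ |\Delta^{r+1}w_1|_{k,\rho_1},\ |w_2|_{k,\rho_1}\},\tag{4}$$
*where $X_0=\|x(0)\|+\max_{0\le j\le r}\|w_1(j)\|$.*

**Proof.** See Appendix A. ∎

## 4 Rejection of polynomial disturbances

### 4.1 A necessary and sufficient condition

**Theorem 7.** *Under Assumptions 1 and 2, the following statements are equivalent.*

1. *$\mathcal H=\{0\}$.*
2. *For each $r\ge0$, some controller satisfies (4) with $w_1=w$ and $w_2=0$. In particular, it rejects polynomials of degree at most $r$ exponentially fast, and $\limsup\|x(k)\|\le M_1\delta$ whenever $\|\Delta^{r+1}w\|\le\delta$.*
3. *There are a controller and $\delta,\beta>0$ such that $\limsup\|x(k)\|\le\beta$ for all admissible $\Omega$, all $x(0)$ and all ramps $w(k)=v_0+kv_1$ with $\|v_1\|\le\delta$.*

*Under Assumption 3, they are also equivalent to $\nu=0$.*

**Proof.** Proposition 6 with $V=\mathbb R^q$ gives 1⇒2, and 2⇒3 is immediate. The last claim is Lemma 4. To prove 3⇒1, fix a controller and suppose that a unit vector $v$ is hidden, with trajectory $x_h$ in (3).

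Suppose first that $x_h\not\to0$, and use the $\Omega$ of (3). The data $(x(0),w)=(0,0)$ and $(ax_h(0),av)$ give the same outputs, and hence the same inputs. The two states differ by $ax_h$. For large $a$, one of them violates statement 3.

Suppose now that $x_h\to0$. Then $D_wv=0$, and a limit point $\Omega_*$ of $\Omega(k)$ satisfies $B_{\Omega_*}v=0$. Assumption 1 gives $Bv\ne0$, so $f=F_Bv\ne0$. The contraction $\Omega_0=\Omega_*ff^\top/\|f\|^2$ satisfies $\lambda E\Omega_0=-Bvf^\top/\|f\|^2$. Take $x(0)=0$, $w(k)=bkv$, and $\Omega(k)=(1-t(k))\Omega_0$ with $0\le t(k)\le1$. Then $y=Cx$ and
$$x(k+1)=A_{\Omega_0}x(k)+B_{\Omega_0}u(k-d)+t(k)\big(\sigma(k)+bk\big)Bv,$$
where $\sigma(k)=f^\top(F_Ax(k)+F_Bu(k-d))/\|f\|^2$.

We construct nested closed intervals $I_j$ of positive length, starting from $I_0=\{b:0\le b\le\delta\}$. Suppose that, with $t$ chosen according to $b$, all $b\in I_j$ have produced the same trajectory so far. Keep $t=0$ until a time $k$ at which $\eta=k|I_j|/4$ satisfies $\eta\|Bv\|\ge2(j+1)$.

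On one of the two outer quarters of $I_j$, the number $\sigma(k)+bk$ has constant sign and modulus at least $\eta$. Let $I_{j+1}$ be that quarter. Both choices $t(k)=0$ and $t(k)=\eta/|\sigma(k)+bk|$ keep the trajectory common to all $b\in I_{j+1}$. The two resulting states differ by $\pm\eta Bv$, so one choice gives $\|x(k+1)\|\ge j+1$. Make that choice and continue. For $b\in\bigcap_jI_j$ the state is unbounded, which contradicts statement 3. ∎

### 4.2 Discussion

Let $\lambda_s(d)$ be the supremum of the levels $\lambda$ at which Assumption 2 holds, and let $\lambda_h$ be the infimum of those at which $\mathcal H\ne\{0\}$. For any single $r$, the bound in statement 2 implies statement 3. It also implies (2), since by causality $w$ may be set to zero after time $k$. Consequently, the supremum of the levels at which any controller attains that bound is exactly
$$\min\{\lambda_s(d),\lambda_h\}.$$
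This is the limit for any robust redesign of the Newton-series scheme that keeps such a bound. It is the same for every order $r$, and the delay enters only through robust stabilization.

## 5 Disturbance attenuation beyond the threshold

Throughout this section $D_w=0$. Hidden constants may make regulation of the state impossible, but regulation of the output remains possible.

### 5.1 A Peano integrator for constant disturbances

For each $n\ge1$ there is a map of an interval onto the $n$-dimensional cube that is Hölder continuous with exponent $1/n$ (Milne, 1980). Adding two segments gives such a curve $\psi$, defined for $1\le s\le2^n$, that starts and ends at $0$ and covers the unit ball. Put $\phi(0)=0$ and $\phi(2^{jn}s)=2^j\psi(s)$ for $j\in\mathbb Z$. This scaling preserves the Hölder constant, and $\phi$ vanishes at every junction. Hence, for some $H\ge1$,
$$\|\phi(s)-\phi(s')\|^n\le H|s-s'|,\qquad s,s'\ge0.\tag{5}$$
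Moreover, if $R>0$ and $\|v\|\le R$, then $v=\phi(s^*)$ for some $s^*$ with $R^n\le s^*\le(4R)^n$.

Let $V$ have codimension $n$ and satisfy $V\cap\mathcal H=\{0\}$. Identify $V^\perp$ with $\mathbb R^n$. Let $u^1$ be the response to $y$ of the controller of Proposition 6 with $r=0$. We apply
$$u(k)=u^1(k)-\phi(s(k)),\qquad s(k+1)=s(k)+\kappa\|y(k)\|^n,\tag{6}$$
with $s(k)=0$ for $k\le0$.

**Theorem 8.** *Let $D_w=0$ and let Assumptions 1 and 2 hold. Take $n=q$, or take $n=\nu$ if Assumption 3 holds and $\nu\ge1$. Then, for suitable $V$ and $\kappa>0$, controller (6) guarantees*
$$\|y\|_{l_n}+\sup_k\big(\|x(k)\|+\|u(k)\|\big)\le c\big(\|x(0)\|+\|w\|\big)$$
*for every constant $w$, every $x(0)$ and every admissible $\Omega$. In particular, $y(k)\to0$.*

**Proof.** Take $V=\{0\}$ in the first case, and the subspace of Lemma 4 in the second. Split $w=w_V+w_\perp$. The inner loop satisfies (4) with $w_1=w_V$ and $w_2(k)=w_\perp-\phi(s(k-d))$.

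Fix $R>0$ with $R\ge\|x(0)\|+\|w\|$. Choose $s^*$ between $R^n$ and $(4R)^n$ with $\phi(s^*)=w_\perp$, and put $G(k)=s^*-s(k)$. We claim that
$$G(k+1)\ge\rho_1^nG(k)>0\quad\text{for all }k.$$
This holds for $k<0$. If it holds at all times before $k$, then $G(k)\ge\rho_1^{n(k-i)}G(i)>0$ for $i\le k$. By (5), $\|w_2(j)\|^n\le HG(j-d)$ for $j\le k$. Also $X_0^n\le G(0)$. Therefore (4) gives
$$\|y(k)\|^n\le(\|C\|M_1)^nH\rho_1^{-nd}\,G(k).$$
Choose $\kappa$ so that $\kappa(\|C\|M_1)^nH\rho_1^{-nd}=1-\rho_1^n$. The claim at time $k$ then follows from (6).

Thus $s(k)<s^*$ for all $k$, and $\kappa\sum_k\|y(k)\|^n\le(4R)^n$. By (5), both $w_2$ and $\phi(s)$ are bounded by $cR$. Then (4) bounds $x$ and $u$ by $cR$. ∎

### 5.2 Lower bounds for constant disturbances

**Theorem 9.** *Let $D_w=0$ and $\nu_0\ge1$, and let Assumption 1 hold.*

1. *There are $c_*>0$ and $h\ge1$ with the following property. For every controller and every sequence $a(k)\ge0$ with $\|a\|_{l_{\nu_0}}\le c_*$, there are an admissible $\Omega$, an initial state and a constant $w$, with $\|(x(0),w)\|\le1$, such that*
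$$\|y(k+h)\|\ge a(k)\quad\text{for all }k\ge0.$$
2. *No linear controller, even a time-varying one with unbounded memory, ensures for every $x(0)$ and constant $w$ that $y$ is bounded uniformly in $\Omega$ and tends to zero for each admissible $\Omega$.*

**Proof.** Choose $\|\Omega_0\|<1$ such that $Z=\ker\mathcal R(\Omega_0)$ has dimension $\nu_0$. Put $F=[F_A\ \ F_B]$ and $\mu=\lambda(1-\|\Omega_0\|)$. Since $\mathcal R(0)$ is injective, $F$ is injective on $Z$ and $E\ne0$. Connect the controller to the auxiliary system
$$x(k+1)=A_{\Omega_0}x(k)+B_{\Omega_0}u(k-d)+E\xi(k),\qquad y=Cx,\quad x(0)=0,\tag{7}$$
and put $z(k)=F_Ax(k)+F_Bu(k-d)$. Suppose that $\theta=(x_\theta,v_\theta)\in Z$ satisfies
$$\|\xi(k)\|\le\mu\|z(k)+F\theta\|\quad\text{for all }k.\tag{8}$$
Then $x+x_\theta$ solves (1), with the same input and output, for $w=v_\theta$ and the admissible uncertainty
$$\Omega(k)=\Omega_0+\frac{\xi(k)(z(k)+F\theta)^\top}{\lambda\|z(k)+F\theta\|^2}.$$
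The fraction is read as zero when $\xi(k)=0$. The set of $\theta\in Z$ that violate (8) at time $k$ has diameter at most $c\|\xi(k)\|$. Its volume in $Z$ is therefore at most $c\|\xi(k)\|^{\nu_0}$.

By observability, there is a least $h\ge1$ with $CA^{h-1}E\ne0$. Choose a unit vector $\xi_0$ with $\chi=CA^{h-1}E\xi_0\ne0$. Induction on $j$ gives $CA_{\Omega_0}^j=CA^j$ for $j<h$. Induction on time then shows that $y(k)$ depends only on the values $\xi(j)$ with $j\le k-h$, and that
$$y(k+h)=Y(k)+CA^{h-1}E\xi(k),\tag{9}$$
where $Y(k)$ is determined by $\xi(0),\dots,\xi(k-1)$.

For statement 1, take $\xi(k)=\pm a(k)\xi_0/\|\chi\|$. By (9), the signs can be chosen successively so that $\|y(k+h)\|\ge a(k)$. If $c_*$ is small, the excluded volumes sum to less than the volume of the unit ball of $Z$. Some $\theta$ in that ball therefore satisfies (8).

For statement 2, fix $\theta\in Z\setminus\{0\}$ and take $\xi(k)=\pm\mu\|z(k)+F\theta\|\xi_0$ with independent fair signs. Then (8) always holds and $\mathbb E\xi(k)=0$. For a linear controller, $z(k)$ is linear in the past values of $\xi$, so $\mathbb Ez(k)=0$. By (9) and convexity,
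$$\mathbb E\|y(k+h)\|\ge\|\chi\|\,\mathbb E\|\xi(k)\|\ge\|\chi\|\,\mu\|F\theta\|>0 .$$
This excludes bounded convergence of $y$ to zero. ∎

Statement 1, applied to a small multiple of $(k+2)^{-1/\nu_0}/\log^2(k+2)$, rules out $y\in l_p$ for every $p<\nu_0$. Thus, under the assumptions of both theorems and with $\nu_0=\nu\ge1$, **the output can be guaranteed to lie in $l_p$ if and only if $p\ge\nu$.** In particular, constant disturbances can be rejected with finite output energy exactly when $\nu\le2$. Statement 2 applies to the Newton-series observer-predictor of every order.

### 5.3 Time-varying disturbances

Now let the state be measured, so that Assumption 3 holds. Fix $r\ge0$. For $0<\delta\le1$, put $\omega=\delta^{1/(r+1)}$, and let $\mathcal W_\delta$ be the class of disturbances with $\|w(k)\|\le1$ and $\|\Delta^{r+1}w(k)\|\le\delta$. The frequency of errors larger than $\epsilon$ is
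$$\Phi(\epsilon)=\limsup_{K\to\infty}\frac1K\#\{k<K:\|x(k)\|>\epsilon\}.$$

**Theorem 10.** *Let $C=I$, $D_w=0$ and $\nu_0\ge1$, and let Assumptions 1 and 2 hold. There are $c_1,c_2,\epsilon_0>0$, independent of $\delta$, such that:*

1. *For each $\delta$, one controller guarantees $\limsup\|x(k)\|\le c_1$ and $\Phi(\epsilon)\le c_1\omega\epsilon^{-\nu}$ for all $\epsilon\in(0,1]$, all $w\in\mathcal W_\delta$, all $x(0)$ and all admissible $\Omega$.*
2. *For every controller and every $\epsilon\in(0,\epsilon_0]$, some $w\in\mathcal W_\delta$ and some admissible $\Omega$ give $\Phi(\epsilon)\ge c_2\min\{1,\omega\epsilon^{-\nu_0}\}$, with $x(0)=0$.*

**Proof of statement 1.** Put $T=\lceil1/\omega\rceil$. We first note the Landau–Kolmogorov-type bound $\|\Delta w\|\le\gamma/T$, with $\gamma$ depending only on $r$. It is clear for $r=0$. For $r\ge1$, on $[k,k+rT]$ the sequence $w$ is within $(rT)^{r+1}\delta\le(2r)^{r+1}$ of its Newton polynomial of degree $r$ at $k$. That polynomial is thus bounded at $k,k+T,\dots,k+rT$. Lagrange's formula bounds its first increment, which is $\Delta w(k)$, by $\gamma/T$.

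Use $V$ from Lemma 4 and the inner control $u^1$ of Section 5.1. Divide time into epochs of length $T$. In the epoch that starts at $k_0$, put
$$\theta(t)=w_\perp(k_0+t)+(1+\gamma t/T)\mathbf 1,\qquad0\le t<T,$$
where $\mathbf 1$ is the vector of ones. Each coordinate of $\theta$ is nondecreasing and lies in $[0,\gamma+3)$.

Partition the cube $[0,\gamma+3)^\nu$ into equal dyadic cells, with at least $T$ cells along each edge. Number them from $0$ by interleaving the binary digits of their coordinates (Morton, 1966). This numbering is increasing in each coordinate, and every dyadic subcube is an interval of consecutive cells. Let $\pi_i$ be the lower corner of cell $i$. The index $i^*(t)$ of the cell containing $\theta(t)$ is nondecreasing.

In each epoch the controller keeps an index $i(t)$, with $i(t)=0$ for $t\le0$. It applies $u(k)=u^1(k)-\hat w(k+d)$, where
$$\hat w(k_0+t)=\pi_{i(t-d)}-(1+\gamma t/T)\mathbf 1,$$
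except that $\hat w=0$ on $[0,d-1]$. The residual $w_2=w_\perp-\hat w$ is bounded by a constant, so (4) gives $\limsup\|x(k)\|\le c$.

Consider an epoch late enough that $k_0\ge d$ and $\rho_1^{k_0}X_0\le1$. In it, $w_2(k_0+j)=\theta(j)-\pi_{i(j-d)}$, and $\|\theta(j)-\pi_{i^*(t)}\|\le c(t-j+1)/T$ for $j\le t$. Hence, by (4), there is a fixed $c_3$ such that $i=i^*(t)$ satisfies
$$\|x(k_0+t)\|\le M_1\max_{0\le j\le t}\rho_1^{t-j}\|\pi_i-\pi_{i(j-d)}\|+c_3\big(\rho_1^t+1/T\big).\tag{10}$$
Define $i(t+1)$ as the least $i\ge i(t)$ that satisfies (10), and keep $i(t)$ if there is none. In a late epoch, induction gives $i(t)\le i^*(t)$, so such an index always exists.

Let $J(t)=\|\pi_{i(t+1)}-\pi_{i(t)}\|$ for $0\le t<T$. Put $J(-1)=1$ and $J(t)=0$ for $t<-1$. A jump longer than the diameter of the dyadic subcubes of some generation leaves one of them for the rest of the epoch. Therefore
$$\#\{t:J(t)>\eta\}\le c\eta^{-\nu}\quad\text{for all }\eta>0.$$
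Taking $i=i(t+1)$ in (10) and using the triangle inequality gives
$$\|x(k_0+t)\|\le c\sum_{n\ge0}\rho_1^nJ(t-n)+c_3/T .$$
If $\epsilon\le2c_3/T$, the asserted bound is trivial for large $c_1$. Otherwise, $\|x(k_0+t)\|>\epsilon$ forces $J(t-n)>c\epsilon\rho_1^{-n/2}$ for some $n\ge0$. This happens at most $c\epsilon^{-\nu}\sum_n\rho_1^{n\nu/2}$ times per epoch. Division by $T$ proves statement 1.

**Proof of statement 2.** Use system (7). Here $h=1$ and $Z=\{0\}\times\ker B_{\Omega_0}$. As in the proof of Theorem 9, its trajectory solves (1) for any sequence $w(k)\in\ker B_{\Omega_0}$ with $\|\xi(k)\|\le\mu\|z(k)+F_Bw(k)\|$.

Put $T_0=\lceil2/\omega\rceil$ and use blocks of length $(r+2)T_0$. Let $n=\min\{T_0,\lfloor c_4\epsilon^{-\nu_0}\rfloor\}$, with $c_4$ small and $\epsilon_0$ chosen so that $n\ge1$. On the last $n$ samples of each block, take $\xi(k)=\pm2\epsilon\xi_0/\|\chi\|$, with signs such that $\|x(k+1)\|\ge2\epsilon$. Elsewhere take $\xi=0$. By the volume estimate, some $v_m$ in the unit ball of $\ker B_{\Omega_0}$ satisfies the $n$ constraints of block $m$.

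Take the sequence that equals $v_m$ on block $m$ and vanishes at negative times. Apply to it, $r+1$ times, the moving average of the last $T_0$ samples. The result $w$ equals $v_m$ on the last $T_0$ samples of block $m$, so it meets all the constraints. It also satisfies $\|w\|\le1$ and $\|\Delta^{r+1}w\|\le(2/T_0)^{r+1}\le\delta$. Finally, $\Phi(\epsilon)\ge n/((r+2)T_0)$. ∎

**Corollary 11.** *In Theorem 10, let $\nu_0=\nu$. The best worst-case value over $\mathcal W_\delta$ of $\limsup_K\big(\frac1K\sum_{k<K}\|x(k)\|^2\big)^{1/2}$ lies between constant multiples of*
$$\delta^{1/((r+1)\max\{2,\nu\})}$$
*if $\nu\ne2$. If $\nu=2$, it lies between constant multiples of $\omega^{1/2}$ and $(\omega\log(e/\omega))^{1/2}$.*

**Proof.** By Fatou's lemma and statement 1, the mean square is at most $c\int_0^{c_1+1}\epsilon\min\{1,\omega\epsilon^{-\nu}\}\,d\epsilon$. It is always at least $\epsilon^2\Phi(\epsilon)$. Apply statement 2 with $\epsilon=\epsilon_0$ if $\nu\le2$, and with $\epsilon=\epsilon_0\omega^{1/\nu}$ otherwise. ∎

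Below the threshold, Theorem 7 gives an error of order at most $\omega^{r+1}$. Above it, the exponent of $\omega$ no longer depends on $r$.

## 6 Examples

### 6.1 Uncertain input matrix

Consider, for any delay,
$$x(k+1)=\tfrac12x(k)+\big(I+\lambda\Omega(k)F_B\big)\big(u(k-d)+w(k)\big),\qquad y=x\in\mathbb R^3,$$
with $F_B=\operatorname{diag}(1,\tfrac12,\tfrac13)$. The controller $u=0$ satisfies Assumption 2 for every $\lambda$. The form in the proof of Lemma 4 is $\lambda^2\|F_Bv\|^2-\|v\|^2$, so $\nu=\min\{3,\lfloor\lambda\rfloor\}$. The results above give the following.

| Level | Ramps rejectable | Best guarantee for constant $w$ | Best RMS error on $\mathcal W_\delta$ |
|---|---|---|---|
| $0<\lambda<1$ | yes | exponential decay is attained | $O(\delta)$ |
| $1<\lambda<2$ | no | $l_1$ | order $\delta^{1/(2r+2)}$ |
| $2<\lambda<3$ | no | $l_2$ | order $\delta^{1/(2r+2)}$, up to a logarithm |
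| $\lambda>3$ | no | $l_3$ | order $\delta^{1/(3r+3)}$ |

### 6.2 Uncertain zero

The threshold can also be reached when $B$ is known exactly. Let $\bar u(k)=u(k-d)+w(k)$ and
$$x_1(k+1)=\bar u(k),\qquad x_2(k+1)=\bar u(k)-\big(\tfrac12+\lambda\Omega(k)\big)x_1(k),\qquad y=x_2 .$$
Assumptions 1–3 hold for all $\lambda$ and $d$. The frozen plant has a zero at $\frac12+\lambda\Omega$, so $\lambda_h=\frac12$. For $\lambda<\frac12$, polynomials of any given degree can be rejected from the state. For $\lambda>\frac12$, no controller meets statement 3 of Theorem 7, and no linear controller rejects constants from $y$ in the sense of Theorem 9. Controller (6) nevertheless makes $y$ summable for every constant disturbance.

## 7 Conclusions

For a robustly stabilizable plant, the only obstruction to rejecting polynomial disturbances is a constant disturbance that the uncertainty can hide. Without feedthrough, constants can still be rejected from the output beyond that point. Under the stated conditions, the largest nullity of the steady-state matrix then fixes the best possible rates. The controllers establish attainability, and their constants were not optimized. Two gaps remain: the finitely many levels at which $\nu_0<\nu$, and the logarithm in Corollary 11 when $\nu=2$.

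## Appendix A. Proof of Proposition 6

If $V=\{0\}$, then $\hat w=0$ and (4) is (2). Assume $V\ne\{0\}$. Below, $c$ is independent of $\varepsilon$, while the constants in $O(\cdot)$ may depend on $\varepsilon$ and $T$.

Extend $w_1$ and $w_2$ to negative times so that $\Delta^{r+1}w_1$ and $w_2$ vanish there. Define
$$
\alpha_m=\|a(m)-w_1(mT)\|,\qquad
\beta_m=\max_{1\le i\le r+1}\alpha_{m-i},\qquad
b_m=\max\Big\{\rho^{mT}\|x(0)\|,\ \max_{0\le j<mT}\rho^{mT-j}\|e(j)\|\Big\}.
$$
Let $n_m$ be the maximum of $\|\Delta^{r+1}w_1\|+\|w_2\|$ on $[(m-r-1)T,(m+1)T]$. Fix $m\ge0$. Put $f=w_1(mT)-P_m(mT)\in V$, and let $\bar e$ be the larger of $b_m$ and the maximum of $\|e\|$ on block $m$.

*Interpolation error.* By Newton's formula, $w_1$ is within $O(n_m)$ of a polynomial of degree at most $r$ on the interval defining $n_m$. At the $r+1$ interpolation nodes, this polynomial differs from $P_m$ by at most $\beta_m+O(n_m)$. Lagrange's formula in the variable $k/T$ therefore gives
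$$\|f\|+\|w(k)-P_m(k)\|\le c\beta_m+O(n_m)\tag{A.1}$$
on block $m$. Since $\tau\le\varepsilon T$, it also gives, on the first $\tau$ samples,
$$\|w(k)-P_m(k)-f\|\le\eta,\qquad\eta=c\varepsilon\beta_m+O(n_m).$$

*Scores.* Put $\sigma=\eta+\varepsilon\bar e$. During the test of $g$, the disturbance $e$ is within $\eta$ of $f-g$. On the last $N+1$ samples of the test, everything before the test is discounted in (2) by at least $\rho^{N'}\le\varepsilon$. On those samples, therefore,
$$\|x(k)\|+\|u^0(k-d)\|\le M(\|f-g\|+\sigma).$$
Together with $y^0=Cx+D_we$, this bounds $S(g)$ from above. Lemma 5, applied to $(x,u^0,y^0,e)$ with $v=f-g$, gives
$$\|f-g\|\le\tfrac12(\|f-g\|+\sigma)+c_0(S(g)+\eta).$$
By the definition of $L$,
$$S(g)\le L(\|f-g\|+\sigma),\qquad\|f-g\|\le L(S(g)+\sigma).\tag{A.2}$$

*Size of the tests.* All tested vectors have norm at most $LS_0$. Hence $\bar e\le b_m+c\beta_m+LS_0+O(n_m)$. By (A.2), $S_0\le L(\|f\|+\eta+\varepsilon\bar e)$. If $\varepsilon L^2\le\frac12$, these two inequalities and (A.1) yield
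$$\bar e+S_0\le c(b_m+\beta_m)+O(n_m),\qquad\sigma\le c\varepsilon(b_m+\beta_m)+O(n_m).\tag{A.3}$$

*New estimate.* By (A.2), $\|f\|\le LS_0+L\sigma$. So some $g$ tested in Step 2 satisfies $\|f-g\|\le\varepsilon LS_0+L\sigma$. Since $S(g_*)\le S(g)$, two applications of (A.2) give
$$\alpha_m=\|f-g_*\|\le c(\varepsilon S_0+\sigma)\le c\varepsilon(b_m+\beta_m)+O(n_m).$$
There are no tests in the last $T-\tau\ge N'$ samples of the block. Thus (A.1) and (A.3) give
$$b_{m+1}\le\varepsilon\bar e+c\beta_m+O(n_m)\le c\beta_m+c\varepsilon b_m+O(n_m).$$

*Contraction.* Put $\varphi_m=\max\{\alpha_m,\sqrt\varepsilon\,b_{m+1}\}$, with $b_m=0$ for $m<0$. The last two inequalities imply
$$\varphi_m\le c\sqrt\varepsilon\max_{1\le i\le r+1}\varphi_{m-i}+O(n_m).$$
Fix $\varepsilon$ so that $c\sqrt\varepsilon\le\frac12$. The initial values $\varphi_{-1},\dots,\varphi_{-r-1}$ are $O(X_0)$. With $\vartheta=2^{-1/(r+1)}$, it follows that
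$$\varphi_m=O\Big(\vartheta^mX_0+\sum_{i=0}^m\vartheta^{m-i}n_i\Big).$$

On block $m$, inequality (2) gives $\|x(k)\|+\|u^0(k-d)\|\le M\bar e$. Moreover,
$$u(k-d)+w_1(k)=u^0(k-d)+e(k)-w_2(k).$$
By (A.3), the left side of (4) is thus $O(\max_{1\le i\le r+1}\varphi_{m-i}+n_m)$. This proves (4) for any $\rho_1\in(\vartheta^{1/T},1)$, except that the right side involves the disturbances up to time $k+T$. By causality, setting $w_2(j)$ and $\Delta^{r+1}w_1(j)$ to zero for $j>k$ changes neither $X_0$ nor the left side. Hence (4) holds as stated. ∎
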